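# VPN Trees Are Optimal for Multipath Routing in Series-Parallel Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the symmetric VPN problem, we are given an undirected graph with edge costs and a set of terminals, each with a bound on its total traffic. We must reserve the cheapest capacities that carry every admissible demand matrix along a routing fixed in advance. Goyal, Olver and Shepherd [2013] proved that a shortest path tree is optimal when each pair of terminals must use a single path. They also showed that this can fail when flows may be split.

We extend their theorem to split flows. In every graph, a tree remains optimal when flows may be split arbitrarily inside the blocks that have no $K_4$ minor. In particular, the multipath VPN Conjecture holds in all series-parallel graphs. It was previously known for rings, trees of rings, and graphs with at most four nodes. Up to subdivision, this is the exact boundary: every connected graph with a $K_4$ minor carries a counterexample once three of its edges are subdivided. The theorem extends to nondecreasing concave costs, and to directed traffic with equal ingress and egress bounds. It also shows that trees are optimal for multipath routing in unit-cost meshes, tori and hypercubes.

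Additional Key Words and Phrases: Robust network design, hose model, multipath routing, series-parallel graphs

## 1. INTRODUCTION

A network must usually be provisioned before its traffic is known. Robust network design handles this by specifying a set of possible demand matrices and asking for the cheapest capacities that serve all of them [Ben-Ameur and Kerivin 2005]. Under *oblivious routing*, the designer also commits to a *template*, which says how each pair of terminals will send its traffic.

Two kinds of template are standard. In *single-path routing* (SPR), each pair is assigned one path. In *multipath routing* (MPR), each pair is assigned a unit flow and divides its traffic in the proportions of that flow. The second kind is harder to operate, so one would like to know in which networks it can save anything. We study this question for the symmetric hose model.

### 1.1. The VPN Problem

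The hose model is due to Fingerhut et al. [1997] and Duffield et al. [1999]. An instance consists of a connected graph $G=(V,E)$, costs $c\in\mathbb R_+^E$, terminals $W\subseteq V$, and a positive integer *marginal* $b_v$ for each $v\in W$. A *hose matrix* is a symmetric nonnegative matrix $D$ with $\sum_w D_{vw}\le b_v$ for all $v\in W$. The capacity that a template requires on an edge is the largest load that a hose matrix can place there. The *VPN problem* asks for a template whose capacities have least total cost.

The *VPN tree* with root $r$ routes all traffic along a shortest path tree from $r$. Each terminal $v$ contributes $b_v$ units of capacity along its path to $r$. Fingerhut et al. [1997] and Gupta et al. [2001] showed that the best root gives a 2-approximation. The *VPN Conjecture*, proved by Goyal et al. [2013], states that it gives an optimal SPR solution.

Hurkens et al. [2007] proposed the stronger *multipath VPN Conjecture*, that a VPN tree is optimal under MPR as well. We say that this conjecture *holds in* $G$ if it is true for all costs, terminals and marginals on $G$. Hurkens et al. proved it in rings, trees of rings, and graphs with at most four nodes, by constructing dual solutions to a linear program. Goyal et al. [2013] refuted it in a planar graph with seven nodes.

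### 1.2. Contributions of This Article

A graph is *series-parallel* if it has no $K_4$ minor. A *block* is a maximal 2-connected subgraph or a bridge. A template is *unsplit* on a block if the net flow of every pair is integral on every edge of that block. Single-path templates are unsplit on all blocks, so our main result contains the theorem of Goyal et al.

**THEOREM 1.1.** *Let $G$ be any connected graph, with nonnegative edge costs and hose marginals. Among all multipath templates that are unsplit on each block of $G$ having a $K_4$ minor, some VPN tree has minimum cost. In particular, the multipath VPN Conjecture holds in every series-parallel graph.*

The work lies in the series-parallel blocks; on the other blocks we apply the single-path theorem. The restriction on those blocks is necessary once terminals may be placed along links.

**THEOREM 1.2.** *The multipath VPN Conjecture holds in every subdivision of a connected graph $G$ if and only if $G$ is series-parallel. If $G$ is not series-parallel, then subdividing three edges gives an instance with three unit terminals in which the best VPN tree costs at least $16/15$ times the multipath optimum.*

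We prove Theorem 1.1 in Section 2. We first replace a template by a system of flows from the terminals to a common *signed hub*, which is a real vector on the nodes. If these flows are integral, the $T$-join inequality of Goyal et al. turns the signed hub into a single node. Our main step shows that, in a series-parallel graph, the flows can be made integral without increasing the optimal cost. Each two-node separator orders the terminals linearly, and this order allows the flows through all sides of the separator to be rounded together.

Section 3 deduces Theorem 1.2, using the example of Goyal et al. Section 4 treats concave costs, product networks and directed traffic.

### 1.3. Further Related Work

*Special Graph Classes.* Before the single-path conjecture was settled, Grandoni et al. [2008] gave a short proof for rings, and Fiorini et al. [2007] treated outerplanar graphs. Observation 1 in the arXiv version of Grandoni et al. asserts, with a sketch, that the single-path conjecture implies the multipath one in any class closed under subdivision. The two results of Goyal et al. show that this implication fails for the class of all graphs, so it cannot be used here.

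*Linear Programming.* The multipath optimum can be computed in polynomial time in any graph [Erlebach and Rüegg 2004], and has a compact linear formulation [Altın et al. 2007; Hurkens et al. 2007]. In series-parallel graphs, Theorem 1.1 reduces the computation to shortest paths, and Corollary 4.1 describes the polyhedron of feasible capacities.

*Flows in Series-Parallel Graphs.* For a fixed demand matrix, cut conditions and integrality in these graphs have been studied by Chekuri et al. [2010], Chakrabarti et al. [2012] and Majthoub Almoghrabi et al. [2024]. Our setting differs in that each edge is provisioned against its own worst demand matrix.

## 2. PROOF OF THE MAIN THEOREM

### 2.1. Definitions and Notation

Graphs are finite and simple, and each edge has a fixed reference orientation. A *flow* is a vector $f\in\mathbb R^E$, and $\partial f(v)$ is its net outflow at $v$. For an edge $e$ with ends $u$ and $v$, we write $f(u,v)=\pm f(e)$ for the net flow from $u$ to $v$. The unit vector with index $v$ is $\chi_v$. A *unit $v$-$w$ flow* satisfies $\partial f=\chi_v-\chi_w$. Passing from a distribution over paths to its net flow cannot increase any load, so it suffices to prove lower bounds for net flows.

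Replace each terminal $v$ by $b_v$ *ports* located at $v$, each with marginal one. Number the ports $1,\dots,k$, and let $w_i$ be the location of port $i$. From now on, a template is a family of unit $w_i$-$w_j$ flows $f_{ij}$ with $f_{ji}=-f_{ij}$. Its capacities are

$$u(e):=\max_D\sum_{i<j}D_{ij}\,|f_{ij}(e)|,$$

where $D$ ranges over the symmetric nonnegative $k\times k$ matrices with row sums at most one. Its cost is $c\cdot u$.

A template for the terminals gives one for the ports, with zero flow between ports of the same terminal. The capacities do not increase, because each such $D$ aggregates to a hose matrix. We therefore prove Theorem 1.1 for ports.

Let $d$ be the shortest path distance under $c$. The cost of the best VPN tree is

$$\mathrm{TREE}(G):=\min_{r\in V}\sum_{i=1}^k d(w_i,r).$$

A *$T$-join* is an edge set whose set of odd-degree nodes is $T$. We write $\oplus$ for symmetric difference. We use the following two results.

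**THEOREM 2.1** [Goyal et al. 2013, Theorems 1.1 and 2.11].

(a) *Every single-path template costs at least $\mathrm{TREE}(G)$.*

(b) *Let $T\subseteq V$ have odd size, and let $M_i$ be a $(T\oplus\{w_i\})$-join for each port $i$. Then $\sum_i c(M_i)\ge \mathrm{TREE}(G)$.*

Repeated locations cause no difficulty in either statement: move each port to its own pendant node, attached by an edge of cost zero.

### 2.2. Signed Hubs

*Definition 2.2.* A *hub system* is a family of flows $z=(z_1,\dots,z_k)$ such that $z_i-z_j$ is a unit $w_i$-$w_j$ flow for all $i,j$. Equivalently, there is a vector $\mu\in\mathbb R^V$, the *signed hub*, with

$$\partial z_i=\chi_{w_i}-\mu\qquad\text{for all } i.$$

The entries of $\mu$ sum to one, but may be negative. For $x\in\mathbb R^k$, let

$$\sigma(x):=\min_{\gamma\in\mathbb R}\sum_i|x_i-\gamma|.$$

The minimum is attained at a median entry of $x$. Writing $z(e):=(z_1(e),\dots,z_k(e))$, we define the cost of a hub system as

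$$C(z):=\sum_{e\in E}c(e)\,\sigma(z(e)).$$

Subtracting the same flow from every $z_i$ gives a hub system of equal cost. In particular, we can *center* $z$ by subtracting a median entry on each edge. A centered system has $C(z)=\sum_i\sum_e c(e)|z_i(e)|$.

Gupta et al. [2001] and Grandoni et al. [2008] obtain lower bounds by averaging over the choice of a root terminal. For fractional templates, we can average the flows themselves.

**LEMMA 2.3.** *For every template with capacities $u$, there is a hub system $z$ with $C(z)\le c\cdot u$.*

PROOF. Let $z_i:=\frac1k\sum_j f_{ij}$. This is a hub system, with $\mu=\frac1k\sum_j\chi_{w_j}$.

Fix an edge $e$ and sort the ports by $z_i(e)$. Put $s_i=1$ for the top $\lfloor k/2\rfloor$ ports, $s_i=-1$ for the bottom $\lfloor k/2\rfloor$ ports, and $s_i=0$ for the middle port if there is one. Then

$$\sigma(z(e))=\sum_i s_iz_i(e)=\sum_{i<j}\frac{s_i-s_j}{k}\,f_{ij}(e)\le\sum_{i<j}D_{ij}|f_{ij}(e)|,$$

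where $D_{ij}:=|s_i-s_j|/k$. Since $|s_i-s_j|\le 1-s_is_j$ and $\sum_js_j=0$, every row of $D$ sums to at most one. Hence $\sigma(z(e))\le u(e)$. $\square$

**LEMMA 2.4.** *In any connected graph, every integral hub system $z$ satisfies $C(z)\ge\mathrm{TREE}(G)$.*

PROOF. Centering preserves integrality, so assume that $z$ is centered. Its signed hub $\mu$ is an integer vector with sum one. Thus $T:=\{v:\mu(v)\text{ is odd}\}$ has odd size.

Let $M_i:=\{e:z_i(e)\text{ is odd}\}$. Reducing $\partial z_i=\chi_{w_i}-\mu$ modulo two shows that $M_i$ is a $(T\oplus\{w_i\})$-join. Since $C(z)\ge\sum_ic(M_i)$, Theorem 2.1(b) applies. $\square$

The next four subsections remove the integrality assumption for series-parallel graphs.

**THEOREM 2.5.** *In a connected series-parallel graph, every hub system $z$ satisfies $C(z)\ge\mathrm{TREE}(G)$.*

### 2.3. A Reduction to Monotone Systems

Call a hub system *monotone* if there are potentials $y_1,\dots,y_k\in\mathbb R^V$ such that, for all ports $i,j$ and all adjacent nodes $u,v$,

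$$z_i(u,v)>z_j(u,v)\quad\Longrightarrow\quad y_i(v)-y_i(u)>y_j(v)-y_j(u).\tag{1}$$

In other words, the flow $z_i-z_j$ runs strictly uphill with respect to $y_i-y_j$.

**LEMMA 2.6.** *For every hub system $z$ and every $\varepsilon>0$, there is a monotone hub system $z'$ with $C(z')\le C(z)+\varepsilon$.*

PROOF. Center $z$, and let $\mu$ be its signed hub. For $\eta>0$, define

$$\theta_e(x):=(c(e)+\eta)\sqrt{x^2+\eta^2}.$$

Let $z_i'$ minimize $\sum_e\theta_e(f(e))$ over the nonempty affine space $\{f:\partial f=\chi_{w_i}-\mu\}$. A minimizer exists because the objective is continuous and coercive. The family $z'$ is a hub system.

Lagrange multipliers give $y_i\in\mathbb R^V$ with

$$\theta_e'(z_i'(u,v))=y_i(v)-y_i(u)$$

for every edge $e=uv$. This holds in both directions of $e$, because $\theta_e'$ is odd. Since $\theta'_e$ is strictly increasing, (1) follows. Finally,

$$C(z')\le\sum_{i,e}c(e)|z_i'(e)|\le\sum_{i,e}\theta_e(z_i'(e))\le\sum_{i,e}\theta_e(z_i(e)),$$

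and the last expression tends to $C(z)$ as $\eta\to0$. $\square$

### 2.4. Threshold Rounding

We will round all entries of a vector with one random threshold, a standard form of dependent rounding (see Bertsimas et al. [1999]). We need to track the rounding error only up to an additive constant.

For $x,x'\in\mathbb R^k$, write $x\equiv x'$ if $x-x'\in\mathbb Z^k+\mathbb R\mathbf 1$. Let $N(x)$ be obtained from $x$ by subtracting its mean from every entry. With $\tau$ uniform on $[0,1)$, define $\mathcal R(x)$ to be the distribution of

$$N\big(\lfloor x+\tau\mathbf 1\rfloor-x\big).$$

This distribution has finite support.

**LEMMA 2.7.** *Let $x\in\mathbb R^k$ and $\xi\sim\mathcal R(x)$.*

(a) *We have $x+\xi\equiv0$ and $\mathbb E\,\sigma(x+\xi)=\sigma(x)$.*

(b) *If $x'\equiv x$, then $\mathcal R(x')=\mathcal R(x)$. Also, $-\xi\sim\mathcal R(-x)$.*

(c) *Suppose that events $S_1,\dots,S_k$ form a chain under inclusion, in some order, and that $\Pr(S_i)=x_i$. Then $N\big((\mathbb 1_{S_i}-x_i)_{i}\big)\sim\mathcal R(x)$.*

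PROOF. (a) The vector $x+\xi$ differs from $\lfloor x+\tau\mathbf 1\rfloor$ by a multiple of $\mathbf 1$. Rounding weakly preserves the order of the entries. So if $x_h$ is a median entry of $x$, then $\lfloor x_h+\tau\rfloor$ is a median entry of the rounded vector. Order preservation and the identity $\mathbb E\lfloor a+\tau\rfloor=a$ give

$$\mathbb E\,\big|\lfloor x_i+\tau\rfloor-\lfloor x_h+\tau\rfloor\big|=|x_i-x_h|.$$

Now sum over $i$.

(b) The random vector defining $\mathcal R(x)$ equals $-N(\{x+\tau\mathbf 1\})$, where braces denote fractional parts. Its distribution is unchanged by adding an integer vector or a multiple of $\mathbf 1$ to $x$. For the second claim, note that $\{-x+\tau\mathbf 1\}=\mathbf 1-\{x-\tau\mathbf 1\}$ almost surely, and that $-\tau$ is uniform modulo one.

(c) The joint distribution of a chain of events is determined by their probabilities. For $x_i\in[0,1]$, the number $\lfloor x_i+\tau\rfloor$ is the indicator of $\tau\ge1-x_i$. These events form a chain with probabilities $x_i$. $\square$

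By part (a), rounding the vector $z(e)$ costs nothing in expectation. The difficulty is to round on all edges at once while conserving flow. The next lemma does this for the flows that arrive at a node from the different sides of a separator.

**LEMMA 2.8.** *Let $L$ be a finite set, and let $a_1,\dots,a_k\in\mathbb R^L$ have equal coordinate sums. Suppose that $p(1),\dots,p(k)\in L$ satisfy*

$$a_j\ge a_i-\chi_{p(i)}\qquad\text{whenever } i<j.\tag{2}$$

*Then there are a vector $g\in\mathbb R^L$ and measurable sets $S_i^l\subseteq[0,1)$, for $1\le i\le k$ and $l\in L$, such that:*

(i) *$a_i^l=g^l+|S_i^l|$, where $|\cdot|$ is Lebesgue measure;*

(ii) *for each $i$, the sets $(S_i^l)_{l\in L}$ partition $[0,1)$;*

(iii) *for each $l$, the sets $S_1^l,\dots,S_k^l$ form a chain under inclusion, in some order.*

PROOF. Taking maxima coordinatewise, put

$$g_i:=\max_{h\le i}\,(a_h-\chi_{p(h)})\quad(1\le i\le k),\qquad g_{k+1}:=a_k.$$

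By (2), we have $a_i-\chi_{p(i)}\le g_i\le a_i$ for $i\le k$. Consequently $g_1\le g_2\le\dots\le g_{k+1}$, and

$$a_i=g_i+(1-\lambda_i)\chi_{p(i)}\tag{3}$$

for some $\lambda_i\in[0,1]$. Here $\lambda_1=0$, and we set $\lambda_{k+1}:=1$.

If $A$ is the common coordinate sum of the $a_i$, then $g_i$ has coordinate sum $A-1+\lambda_i$. Therefore

$$\lambda_{i+1}-\lambda_i=\sum_{l\in L}(g_{i+1}^l-g_i^l),$$

and every term on the right is nonnegative. Divide $[\lambda_i,\lambda_{i+1})$ into intervals labelled by $L$, where the interval labelled $l$ has length $g_{i+1}^l-g_i^l$. Let $I_l$ be the union of all intervals labelled $l$. The sets $I_l$ partition $[0,1)$, and $|I_l\cap[0,\lambda_i)|=g_i^l-g_1^l$.

Now let $g:=g_1$, and define

$$S_i^l:=\begin{cases}I_l\cap[0,\lambda_i)&\text{if }l\ne p(i),\\ I_l\cup[\lambda_i,1)&\text{if }l=p(i).\end{cases}$$

Property (i) follows from (3). For (ii), each point of $[0,\lambda_i)$ lies in just the set given by its label, and each point of $[\lambda_i,1)$ lies in just $S_i^{p(i)}$. For (iii), fix $l$. The sets of the first kind form a chain of subsets of $I_l$, and those of the second kind form a chain of supersets of $I_l$. $\square$

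### 2.5. Rounding at a Separator

A *2-tree* is a graph built from a single edge by repeatedly adding a new node adjacent to both ends of an existing edge. Every series-parallel graph with at least two nodes is a spanning subgraph of a 2-tree [Wald and Colbourn 1983].

In this subsection, $G$ is a 2-tree and $z$ is a monotone hub system. For each triangle $\Delta$, let $\kappa_\Delta\in\{0,\pm1\}^E$ be a unit circulation around $\Delta$. We use three standard facts, each of which follows by induction on the construction.

- (F1) The bipartite incidence graph between the edges and the triangles of $G$ is a tree.
- (F2) For each edge $st$, every component of $G-\{s,t\}$ contains exactly one common neighbor of $s$ and $t$. These components thus correspond to the triangles containing $st$.
- (F3) Every circulation is a linear combination of the $\kappa_\Delta$.

For each port $i$, choose an integral unit $w_i$-$w_1$ flow $q_i$. Since $z_i-z_1-q_i$ is a circulation, (F3) gives vectors $x^\Delta\in\mathbb R^k$ with

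$$z_i=z_1+q_i+\sum_\Delta x_i^\Delta\kappa_\Delta\qquad\text{for all } i.\tag{4}$$

We will round the vectors $x^\Delta$. An edge can lie in many triangles, and their errors must add up to a threshold rounding error for that edge.

**LEMMA 2.9.** *For every edge $e$, there is a joint distribution of vectors $(\xi^\Delta)_{\Delta\ni e}$ such that*

$$\xi^\Delta\sim\mathcal R(x^\Delta)\ \text{ for each }\Delta\ni e,\qquad\text{and}\qquad\sum_{\Delta\ni e}\kappa_\Delta(e)\,\xi^\Delta\sim\mathcal R(z(e)).$$

PROOF. Let $e$ be oriented from $s$ to $t$. Let $K_1,\dots,K_m$ be the components of $G-\{s,t\}$, and let $\Delta_1,\dots,\Delta_m$ be the corresponding triangles. Partition $E$ into $E_0:=\{e\}$ and $E_1,\dots,E_m$, where $E_l$ consists of the edges with an end in $K_l$. Put $L:=\{0,\dots,m\}$. Set $p(i):=l$ if $w_i\in K_l$, and $p(i):=0$ if $w_i\in\{s,t\}$.

For a flow $f$, let $\mathrm{in}_l(f)$ be its net flow into $s$ along the edges of $E_l$. Define

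$$a_i^l:=\mathrm{in}_l(z_i)+\mathbb 1[l=0\text{ and }w_i=s].$$

Then $\sum_la_i^l=\mu(s)$ for every $i$. For the rest of this proof, list the ports in nonincreasing order of $y_i(t)-y_i(s)$.

**CLAIM 2.10.** *In this order, the vectors $a_i\in\mathbb R^L$ satisfy (2).*

PROOF. Let $i$ precede $j$, and put $\psi:=z_i-z_j$ and $\phi:=y_i-y_j$. By (1), $\phi$ strictly increases along every arc on which $\psi$ is positive. So $\psi$ is acyclic, and it is a convex combination of simple $w_i$-$w_j$ paths along which $\phi$ strictly increases. (If $w_i=w_j$, then $\psi=0$ and the path is trivial.) Our ordering gives $\phi(t)\ge\phi(s)$. Hence none of these paths visits $t$ and later $s$.

We must show that $a_i^l-a_j^l\le\mathbb 1[l=p(i)]$. By definition,

$$a_i^l-a_j^l\le\mathrm{in}_l(\psi)+\mathbb 1[l=0\text{ and }w_i=s].$$

If $w_i=s$, then $p(i)=0$ and no path enters $s$, so the bound holds.

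Suppose that $w_i\ne s$. A path that enters $s$ does so once, without having visited $t$. It must therefore start in $K_{p(i)}$, remain there until it reaches $s$, and enter along an edge of $E_{p(i)}$. Thus $\mathrm{in}_l(\psi)\le\mathbb 1[l=p(i)]$, as needed. $\square$

Write $a^l:=(a_i^l)_i\in\mathbb R^k$ and $\kappa_l:=\kappa_{\Delta_l}(e)\in\{\pm1\}$.

**CLAIM 2.11.** *We have $a^0\equiv-z(e)$, and $a^l\equiv\kappa_lx^{\Delta_l}$ for $l\ge1$.*

PROOF. The first statement is immediate from the definition of $a^0$. For the second, apply $\mathrm{in}_l$ to (4). The term $z_1$ contributes a number independent of $i$, and $q_i$ contributes an integer.

A triangle that does not contain $e$ has at least two nodes outside $\{s,t\}$. All its edges therefore lie in one part of the partition, and its circulation contributes zero. Among the triangles containing $e$, only $\Delta_l$ meets $E_l$. Its circulation sends $\kappa_l$ out of $s$ along $e$ and returns it along $E_l$, so $\mathrm{in}_l(\kappa_{\Delta_l})=\kappa_l$. $\square$

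By Claim 2.10, we can take sets $S_i^l$ as in Lemma 2.8. Choose one uniform point $\omega\in[0,1)$, and put

$$\zeta^l:=N\Big(\big(\mathbb 1[\omega\in S_i^l]-|S_i^l|\big)_{i}\Big)\qquad(l\in L).$$

Properties (i) and (iii), together with Lemma 2.7(b) and (c), show that $\zeta^l\sim\mathcal R(a^l)$. Property (ii) shows that $\sum_{l\in L}\zeta^l=0$ for every $\omega$.

Define $\xi^{\Delta_l}:=\kappa_l\zeta^l$ for $l\ge1$. By Claim 2.11 and Lemma 2.7(b), we have $\xi^{\Delta_l}\sim\mathcal R(x^{\Delta_l})$ and

$$\sum_{l=1}^m\kappa_l\,\xi^{\Delta_l}=-\zeta^0\sim\mathcal R(z(e)).$$

This proves Lemma 2.9. $\square$

### 2.6. Rounding the Whole Graph

It remains to combine the local distributions. We use the familiar construction that joins consistent distributions along a tree (see Vorob'ev [1962]).

PROOF OF THEOREM 2.5. The case of one node is trivial. Otherwise, extend $G$ to a 2-tree on the same nodes. Give each new edge a cost equal to the distance between its ends, and let every $z_i$ vanish on it. This changes neither $\mathrm{TREE}(G)$ nor $C(z)$. By Lemma 2.6, it now suffices to treat a monotone hub system in a 2-tree.

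Root the incidence tree of (F1) at an edge of $G$. Sample the vectors $\xi^\Delta$ for the triangles containing this edge from the distribution in Lemma 2.9. Then process the other edges in order of distance from the root.

When an edge $e$ is reached, exactly one triangle $\Delta\ni e$ has already been sampled, namely its parent. Inductively, $\xi^\Delta$ has distribution $\mathcal R(x^\Delta)$. This is also its marginal in the distribution that Lemma 2.9 provides for $e$. Sample the remaining triangles containing $e$ from that distribution, conditioned on $\xi^\Delta$. At the end, the conclusions of Lemma 2.9 hold for every edge.

Define

$$Z_i:=z_i+\sum_\Delta\xi_i^\Delta\kappa_\Delta .$$

We have added only circulations, so $Z$ is a hub system. On each edge, $Z(e)-z(e)\sim\mathcal R(z(e))$. Lemma 2.7(a) therefore gives $\mathbb E\,C(Z)=C(z)$.

The same lemma gives $x^\Delta+\xi^\Delta\equiv0$ for every triangle. By (4), each flow $Z_i-Z_1$ is then integral. So $(Z_i-Z_1)_i$ is an integral hub system of cost $C(Z)$, and Lemma 2.4 yields $C(Z)\ge\mathrm{TREE}(G)$. Taking expectations completes the proof. $\square$

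### 2.7. Combining the Blocks

Now let $G$ be any connected graph, and let $B$ be a block. Each component of $G-E(B)$ contains exactly one node of $B$. Write $v^B$ for that node in the component containing $v$.

Summing the conservation equations over these components shows that a unit $v$-$w$ flow restricts to a unit $v^B$-$w^B$ flow in $B$. A template in $G$ thus restricts to a template in $B$ for the port locations $w_i^B$, with the same capacities on $E(B)$. We define $\mathrm{TREE}(B)$ using these locations.

**LEMMA 2.12.** $\mathrm{TREE}(G)\le\sum_B\mathrm{TREE}(B)$.

PROOF. Choose a best root $r_B$ in each block. Let $z_i$ be the sum, over all blocks $B$, of the unit flow along a shortest $w_i^B$-$r_B$ path in $B$. Splitting any unit $w_i$-$w_j$ flow into its restrictions shows that

$$\sum_B\big(\chi_{w_i^B}-\chi_{w_j^B}\big)=\chi_{w_i}-\chi_{w_j}.$$

Hence $z$ is an integral hub system. Its cost is at most $\sum_B\mathrm{TREE}(B)$, and Lemma 2.4 applies. $\square$

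PROOF OF THEOREM 1.1. Take a template as in the statement. By Lemma 2.12, it suffices to show that its restriction to each block $B$ costs at least $\mathrm{TREE}(B)$.

If $B$ is series-parallel, this follows from Lemma 2.3 and Theorem 2.5. Otherwise, every restricted flow is integral. It then contains a path between its ends, possibly trivial, on whose edges it has absolute value at least one. Replacing the flows by these paths does not increase any capacity, so Theorem 2.1(a) gives the bound.

Finally, the best VPN tree is unsplit on every block and costs $\mathrm{TREE}(G)$. $\square$

## 3. GRAPHS WITH A $K_4$ MINOR

The obstruction is a seven-node example, taken from Goyal et al. [2013, Section 3]. We describe and verify it for completeness.

The graph $\Gamma$ has nodes $o,v_1,v_2,v_3$ and unit terminals $w_1,w_2,w_3$. Its edges are $ov_i$, of cost 1, and $w_iv_j$ for $i\ne j$, of cost 2. Thus $\Gamma$ is $K_4$ with the three edges of one triangle subdivided. The VPN tree rooted at $o$ costs 9, and the one rooted at any other node costs 8.

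For $\{i,j,h\}=\{1,2,3\}$, send half of the $w_i$-$w_j$ traffic along $w_iv_hw_j$, and half along $w_iv_j\,o\,v_iw_j$. The two edges at $w_i$ and the edge $ov_i$ are used only by pairs that contain $w_i$. Capacity $1/2$ on every edge is therefore enough, and this costs $15/2$.

PROOF OF THEOREM 1.2. Subdivisions of a series-parallel graph are series-parallel, so one direction follows from Theorem 1.1.

Suppose that $G$ has a $K_4$ minor. Since $K_4$ is cubic, $G$ contains a subdivision of $K_4$. Choose a triangle of this $K_4$, and subdivide one edge on each of the three corresponding paths. The resulting graph contains a subdivision $\Gamma'$ of $\Gamma$, with the new nodes as terminals.

On each path of $\Gamma'$ representing an edge of $\Gamma$, place the cost of that edge on one edge of the path, and give the others cost zero. Give all edges outside $\Gamma'$ cost 9. Distances between the nodes of $\Gamma$ are unchanged, and every node of $\Gamma'$ is at distance zero from one of them. A node outside $\Gamma'$ is at distance at least 9 from every terminal. So the best VPN tree costs 8, while the template above still costs $15/2$. $\square$

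## 4. EXTENSIONS

### 4.1. Concave Costs

Fiorini et al. [2010] extended the single-path theorem to concave costs. Theorem 1.1 extends in the same way, through a polyhedral reformulation like that of Fiorini et al. [2007].

For a spanning tree $F$, let $u_F$ be the capacity vector required by routing along $F$. On an edge $e\in F$, it equals the number of ports in the component of $F-e$ that has fewer ports. Let

$$Q:=\operatorname{conv}\{u_F:F\text{ a spanning tree of }G\}+\mathbb R_+^E.$$

**COROLLARY 4.1.** *The capacity vector of every template allowed in Theorem 1.1 lies in $Q$. Among these templates, a tree routing is optimal for every nondecreasing concave function of the capacity vector. If $G$ is series-parallel, the capacity vectors that support some multipath template form exactly the integral polyhedron $Q$.*

PROOF. If such a vector $u$ lay outside $Q$, separation would give $c\ge0$ with $c\cdot u<c\cdot u_F$ for all $F$. This contradicts Theorem 1.1.

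Hence $u\ge\sum_F\alpha_Fu_F$ for some convex coefficients $\alpha_F$. For a nondecreasing concave function $\Phi$, it follows that $\Phi(u)\ge\sum_F\alpha_F\Phi(u_F)\ge\min_F\Phi(u_F)$.

Conversely, mixing the tree routings with weights $\alpha_F$ gives a multipath template supported by $\sum_F\alpha_Fu_F$. $\square$

### 4.2. Product Networks

Theorem 1.2 concerns arbitrary costs. For structured costs, the positive result reaches graphs with large clique minors.

**COROLLARY 4.2.** *Let $G$ be a Cartesian product of connected series-parallel graphs $G_1,\dots,G_n$ with nonnegative edge costs. Give each edge of $G$ the cost of the factor edge that it copies. Then, for all terminals and marginals, a VPN tree is optimal under MPR. This includes unit-cost meshes, tori and hypercubes of every dimension.*

PROOF. Orient all copies of each factor edge alike. Given a template in $G$, project the ports to $G_l$, and add up each pair's flows over the copies of each edge. This gives a template in $G_l$. Its capacity on an edge is at most the total capacity of the copies.

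By Theorem 1.1, which we proved for ports with possibly repeated locations, the original template costs at least $\sum_l\mathrm{TREE}(G_l)$. Distances in $G$ are sums of distances in the factors, so this sum equals $\mathrm{TREE}(G)$. $\square$

### 4.3. Directed Traffic

Now let demands be directed, with each terminal $v$ sending at most $b_v$ and receiving at most $b_v$. A *directed template* has a unit flow for each ordered pair, and the return route may differ from the forward route. Both directions share the capacity of an edge. In terms of ports,

$$u(e)=\max_D\sum_{i,j}D_{ij}|f_{ij}(e)|,$$

where $f_{ii}=0$, and $D\ge0$ has all row and column sums at most one.

**THEOREM 4.3.** *Suppose that the ingress and egress bounds agree at every terminal. Among all directed templates that are unsplit on each block having a $K_4$ minor, a VPN tree with doubled capacities is optimal.*

PROOF. A tree edge that separates $n$ ports from the root carries at most $2n$ units, so the doubled tree is feasible. By Lemma 2.12, it remains to show that the restriction of a template to any block $B$ costs at least $2\,\mathrm{TREE}(B)$.

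If $B$ is series-parallel, consider the template $(f_{ij}-f_{ji})/2$. Restricting to symmetric $D$ shows that its capacities are at most $u/2$. Theorem 1.1 gives the bound.

Otherwise, we may replace each flow by a path $P_{ij}$, as in Section 2.7. We use a two-sided form of the demand matrix of Grandoni et al. [2008]. Fix an edge $e$, and put

$$r_i:=|\{j:e\in P_{ij}\}|,\qquad s_j:=|\{i:e\in P_{ij}\}|,\qquad \pi(n):=\min\{n,k-n\}.$$

Let $D_{ij}:=\frac1k\big(\pi(r_i)/r_i+\pi(s_j)/s_j\big)$ when $e\in P_{ij}$, and $D_{ij}:=0$ otherwise. Row $i$ sums to at most $(\pi(r_i)+r_i)/k\le1$, and the columns are bounded in the same way. Thus

$$u(e)\ge\frac1k\Big(\sum_i\pi(r_i)+\sum_j\pi(s_j)\Big).$$

Multiply by $c(e)$ and sum over $E(B)$. There are $2k$ families consisting of all paths from one port or all paths to one port. For one of these families, $\sum_ec(e)\pi(n_e)$ is at most half the cost of the restricted template, where $n_e$ counts the paths of the family through $e$.

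Write this family as $P_1,\dots,P_k$, with $P_j$ joining $w_j^B$ to a common node $r$. Following Goyal et al. [2013], let $H:=\{e:n_e>k/2\}$. Let $T$ be the symmetric difference of $\{r\}$ and the set of odd-degree nodes of $H$. Then $|T|$ is odd, and $P_j\oplus H$ is a $(T\oplus\{w_j^B\})$-join. These joins have total cost $\sum_ec(e)\pi(n_e)$, which is at least $\mathrm{TREE}(B)$ by Theorem 2.1(b). $\square$

## 5. CONCLUSION

When terminals may be placed anywhere along the links of a network, splitting flows can reduce the cost of a VPN precisely when the network has a $K_4$ minor. We have not addressed how large the saving can be in general. Goyal et al. [2013] place the worst ratio between $9/8$ and $2$.

Theorem 1.2 also leaves a finer classification open. The multipath conjecture holds in $K_4$ itself [Hurkens et al. 2007], although it fails in the subdivision $\Gamma$. We close with the corresponding question for a fixed graph.

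*Question.* Does the multipath VPN Conjecture hold in every connected graph with no $\Gamma$ minor?

A positive answer would show in particular that a counterexample needs at least seven nodes.
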